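# ON ITERATION LOWER BOUNDS FOR THE STRUCTURE-EXPLOITING PSB METHOD IN RESONANCE FITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuess and Walther correct the Levenberg-Marquardt (LM) method by a Powell-symmetric-Broyden (PSB) update under a modified secant condition, and they apply it to the logarithmic frequency response of a piezoelectric ring. We study how much this correction gains as the damping γ tends to zero. We assume exact data, simple resonance lines that move with the parameters, and a starting point in a neighborhood of the solution that does not depend on γ. Suppose that there is one parameter, or as many lines as parameters, that the initial matrix is fixed, and that the constant in the angle test is small. Then both globalized methods need at least order 1/γ iterations from almost every such starting point. For balanced starting points approaching the solution, the limiting speed-up over LM is at most 2τ\*/π = 1.78…, where τ\* − arctan τ\* = π/2. For one parameter, the same algorithm with the standard secant condition needs only O(log(1/γ)) iterations. The assumptions are verified for the piezoelectric ring with a decoupled thickness mode.

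*2020 Mathematics Subject Classification.* 90C53, 65K05, 90C60, 74F15.

*Key words and phrases.* Structured secant methods, Levenberg-Marquardt method, lower bounds, parameter identification, piezoelectricity.

## 1. INTRODUCTION

Material parameters of a vibrating component are often determined by fitting its frequency response. If $Q(\omega,x)$ is the response at frequency $\omega$ for the parameter $x\in\mathbb R^n$, one sets $F(x)=\log|Q(\cdot,x)|$. For exact data generated by $x^*$, the task is to minimize

$$J(x)=\tfrac12\|F(x)-F(x^*)\|_Y^2 .$$

The Hessian is $J''=C+Z$, where $C=F'^*F'$. Structure-exploiting methods approximate $Z(x_k)$ by a matrix $A_k$ and compute steps from

$$(C(x_k)+A_k+\alpha_kI)s_k=-g_k,\qquad g_k:=\nabla J(x_k). \tag{1.1}$$

The choice $A_k=0$ gives the LM method. Kuess and Walther [10] use the PSB update with the *modified secant condition*

$$A_{k+1}s_k=y_k:=(F'(x_{k+1})-F'(x_k))^*(F(x_{k+1})-F(x^*)). \tag{1.2}$$

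They prove local super-linear and global convergence. In their piezoelectric experiment with a distant initial guess, the globalized LM method (G-LM) takes about three times as many iterations as their globalized method (GRSE-PSB).

It is natural to expect this advantage to grow as the resonances become sharper. We shall see that, for damping of size $\gamma$, the matrix $C$ is of order $1/\gamma$, whereas $J''$ is bounded at points where the computed resonances are separated from the measured ones. Thus $Z$ cancels almost all of $C$, and the LM model is very poor. Nevertheless, in the cases treated here the advantage stays bounded. For one parameter it becomes unbounded once (1.2) is replaced by the *standard secant condition*

$$A_{k+1}s_k=g_{k+1}-g_k-C(x_{k+1})s_k. \tag{1.3}$$

A single line $F(x)=\log|\cdot-x-\mathrm i\gamma/2|$ on the whole frequency axis illustrates the mechanism. With $x^*=0$ and a suitable normalization, $J'(x)=\arctan(x/\gamma)$ and $C=1/\gamma$. Far from the solution, (1.1) and (1.2) produce steps of length approximately $\tau_k\gamma$, where

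$$\tau_0=\frac\pi2,\qquad \tau_{k+1}=\frac{\pi/2}{1-\arctan(\tau_k)/\tau_k}.$$

A short step detects the cancellation between $C$ and $Z$, but the longer step that follows loses this information. The values $1.57,\ 4.35,\ 2.27,\ 3.20,\dots$ converge to the root $\tau_*=2.798\ldots$ of

$$\tau_*-\arctan\tau_*=\pi/2. \tag{1.4}$$

**Related Work.** Condition (1.3) goes back to Broyden and Dennis, see [4]. Condition (1.2) is used by Bartholomew-Biggs [1] and in the NL2SOL algorithm of Dennis, Gay and Welsch [5]. The local theory of structured updates [6, 7] builds on bounded deterioration [2]. It does not describe iteration counts outside the region of local convergence. The globalization in [10] is adapted from Kanzow and Steck [9].

Worst-case examples for Newton-type methods are usually obtained by interpolating an objective along prescribed iterates [3]. Lower complexity bounds for Gauss-Newton methods on nonlinear systems are studied in [14], and slow LM iterations are interpreted geometrically in [13]. In the present paper the objective is given by a physical model and only its damping varies. Logarithmic fitting of frequency responses is discussed in [11]. Evaluating logarithmic spectral distances by Parseval's identity, as we do in Lemma 3.1, is a classical idea [8].

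**Contribution.** Let the frequency window contain $m$ simple lines satisfying Assumptions 2.1. For exact data and starting points in a neighborhood of $x^*$ independent of $\gamma$, we prove the following. The first two statements use a small constant in the angle test.

- For all $m\ge n$, G-LM needs $\Theta(1/\gamma)$ iterations (Theorem 4.1).
- For $n=1$ or $n=m$, a fixed $A_0$ and almost every starting point, GRSE-PSB needs $\Omega(1/\gamma)$ iterations, and we determine its asymptotic speed (Theorem 4.3). For balanced starting points tending to $x^*$, the limiting speed-up is at most $2\tau_*/\pi=1.78\ldots$. If $n=m$, the numbers of iterations that halve the detuning have exactly this limiting ratio, whatever the dimension and the sensitivities (Corollary 4.4).
- For $n=1$ and arbitrary algorithmic constants, the algorithm needs $\Theta(1/\gamma)$ iterations with (1.2) and $O(\log(1/\gamma))$ with (1.3) (Theorem 5.2). This includes the exact initialization $A_0=Z(x_0)$, except for countably many values of $\alpha_0$.

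We know of no earlier proof of such a separation between the two secant conditions. The experiment in [10] has three parameters, a broad frequency window, noise and a 50% initial error. Our bounds for GRSE-PSB do not cover it, so they do not conflict with the factor observed there.

**Structure of the paper.** Section 2 introduces the problem class, the piezoelectric example and the algorithm. Section 3 describes the objective uniformly in the damping. Section 4 contains the lower bounds and the speed-up constant. Section 5 compares the secant conditions, and Section 6 concludes.

## 2. RESONANCE FITTING PROBLEMS

Let $\mathcal W\subset(0,\infty)$ be a compact interval and let $Y=L^2(\mathcal W)$ with $\|f\|_Y^2=\frac1\pi\int_{\mathcal W}f^2\,\mathrm d\omega$. The factor $1/\pi$ only simplifies formulas. The dependence on $\gamma$ is usually suppressed.

**Assumptions 2.1.**

**A1** For $x$ near $x^*$, small $\gamma>0$ and $\omega\in\mathcal W$,
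$$F(x)(\omega)=\sum_{j=1}^m\nu_j\log\Big|\omega-t_j(x,\gamma)-\tfrac{\mathrm i}{2}\gamma w_j(x,\gamma)\Big|+H(x,\gamma,\omega),\qquad \nu_j\in\{-1,1\}.$$
The real functions $t_j,w_j$ are analytic near $(x^*,0)$, and $H$ is analytic near $\{(x^*,0)\}\times\mathcal W$.

**A2** The numbers $t_j^*:=t_j(x^*,0)$ are distinct interior points of $\mathcal W$, and $w_j^*:=w_j(x^*,0)>0$.

**A3** The vectors $a_j:=\nabla_xt_j(x^*,0)$ are nonzero and span $\mathbb R^n$.

A *line* is thus a zero or a pole of the response, with position $t_j$ and width $\gamma w_j$. The following criterion can be used, in particular, for the rational responses of finite element models.

**Lemma 2.2.** *Let $Q=Q_1/Q_2$, where $Q_1,Q_2$ are holomorphic in $(\omega,x,\gamma)$ near $\mathcal W\times\{(x^*,0)\}$ and real for real $(\omega,x)$ and $\gamma=0$. Suppose that the zeros of $(Q_1Q_2)(\cdot,x^*,0)$ in $\mathcal W$ are simple and interior, and that the branches $\zeta_j(x,\gamma)$ of zeros through them satisfy $\operatorname{Im}\partial_\gamma\zeta_j(x^*,0)>0$. Then $F=\log|Q|$ satisfies A1 and A2.*

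*Proof.* The branches are analytic by the implicit function theorem. By their uniqueness, $\zeta_j(x,0)$ is real for real $x$. Hence $\operatorname{Im}\zeta_j=\gamma w_j/2$ with $w_j$ analytic and $w_j^*>0$. Dividing $Q_1$ and $Q_2$ by their factors $\omega-\zeta_j$ leaves holomorphic functions without zeros, whose logarithmic moduli give $H$. □

The model in [10, Section 5] is a piezoelectric ring of thickness $h$ and density $\varrho$, governed by

$$-\varrho\omega^2d_1\mathbf u=\operatorname{div}\mathbf T,\qquad \operatorname{div}\mathbf D=0,\qquad \mathbf T=d_2c^{\mathrm E}\mathcal B\mathbf u+e^{T}\nabla\phi,\qquad \mathbf D=e\mathcal B\mathbf u-\varepsilon^{\mathrm S}\nabla\phi .$$

Here $\mathcal B\mathbf u$ is the strain. The boundary is traction-free, a fixed voltage is applied between the plane faces, and the lateral faces carry no charge. The response $Q$ is the charge on one electrode. We write the Rayleigh damping factors as $d_1=1-\mathrm i\gamma a_R/\omega$ and $d_2=1+\mathrm i\gamma b_R\omega$, with fixed $a_R,b_R\ge0$ that are not both zero.

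**Proposition 2.3** (The piezoelectric ring)**.** *Let $c_{13}=e_{31}=0$ and $c_{33},e_{33},\varepsilon_{33}>0$. Suppose that the undamped response at $x^*$ has at least one zero or pole in $\mathcal W$, and none at the endpoints. Then Assumptions 2.1 hold*

*(i) for $x=e_{33}$, with $n=1$;*

*(ii) for $x=(c_{33},e_{33})$, with $n=m=2$, if $\mathcal W$ contains exactly one zero and one pole.*

*Proof.* Since $c_{13}=e_{31}=0$, fields $\mathbf u=(0,u_z(z))$ and $\phi=\phi(z)$ produce only the components $T_{zz}$ and $D_z$. They therefore satisfy the lateral boundary conditions. Put

$$c_D=d_2c_{33}+\frac{e_{33}^2}{\varepsilon_{33}},\qquad \chi=\frac{e_{33}^2}{\varepsilon_{33}c_D},\qquad X^2=\frac{\varrho h^2(\omega^2-\mathrm i\gamma a_R\omega)}{4c_D}.$$

Then $D_z$ is constant and $T_{zz}=c_Du_z'-e_{33}D_z/\varepsilon_{33}$. On $|z|\le h/2$, the equation of motion and $T_{zz}(\pm h/2)=0$ are solved by a multiple of $\sin(2Xz/h)$. Integrating $\varepsilon_{33}\phi'=e_{33}u_z'-D_z$ gives the classical thickness mode response [12],

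$$Q=Q_0\,\frac{\cos X}{\cos X-\chi\sin(X)/X},$$

with a real constant $Q_0\ne0$.

For $\gamma=0$ we have $0<\chi<1$. The zeros satisfy $\cos X=0$ and the poles satisfy $X\cot X=\chi$, so they are distinct. The zeros are simple. So are the poles, because there

$$\mu:=-X\frac{\mathrm d}{\mathrm dX}(X\cot X)=\frac{X^2}{\sin^2X}-\chi>0 .$$

Consider a branch $\zeta(\gamma)$ with $\zeta(0)=t$, and put $\xi=b_Rt(1-\chi)$. Along this branch, at $\gamma=0$,

$$\frac{\mathrm d\chi}{\mathrm d\gamma}=-\mathrm i\xi\chi,\qquad \frac{\mathrm d\log X}{\mathrm d\gamma}=\frac{\zeta'(0)}t-\frac{\mathrm ia_R}{2t}-\frac{\mathrm i\xi}2 .$$

The last derivative equals $0$ at a zero and $\mathrm i\xi\chi/\mu$ at a pole. In both cases $\operatorname{Im}\zeta'(0)\ge(a_R+\xi t)/2>0$, and Lemma 2.2 yields A1 and A2.

For A3, note that $\log t=\log X+\frac12\log c_D+\text{const}$ at $\gamma=0$. In case (ii), $(\log c_D,\chi)$ are local coordinates. The gradients of $\log t$ are $(\frac12,0)$ at the zero and $(\frac12,-1/\mu)$ at the pole, and these are independent.

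In case (i), $\chi$ is a local coordinate and $c_D=c_{33}/(1-\chi)$. Thus $\mathrm d\log t/\mathrm d\chi$ equals $\frac1{2(1-\chi)}$ at a zero and $\frac1{2(1-\chi)}-\frac1\mu$ at a pole. The latter is positive if $X^2/\sin^2X+\chi>2$. This is clear for $X\ge\pi/2$. For $X<\pi/2$ it is a known Wilker-type inequality, equivalent to $f(2X)>0$ for $f(y)=y^2+y\sin y+4\cos y-4$. It holds because $f(0)=f'(0)=f''(0)=0$ and $f'''(y)=\sin y-y\cos y>0$ on $(0,\pi)$. □

We now recall Algorithm 1 of [10]. The PSB correction is

$$\Delta(r,s):=\frac{rs^T+sr^T}{\|s\|^2}-\frac{\langle r,s\rangle}{\|s\|^4}\,ss^T .$$

It is linear in $r$ and satisfies $\Delta(r,s)s=r$, $\|\Delta(r,s)\|\le3\|r\|/\|s\|$ and $\Delta(r,\gamma s)=\Delta(r,s)/\gamma$. The domain of $F$ is the ball $U$ fixed in Lemma 3.2, and trial points outside $U$ are rejected.

**Algorithm 1** (GRSE-PSB)**.** Choose $x_0\in U$, a symmetric $A_0$, $\alpha_0,\eta>0$, $c,p,\theta\in(0,1)$ and $\sigma>1$. For $k=0,1,\dots$:

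1. Stop if $\|g_k\|<\eta$.
2. Solve (1.1). Set $\mathrm{pred}_k=\frac{\alpha_k}2\|s_k\|^2-\frac12\langle g_k,s_k\rangle$ and $\mathrm{ared}_k=J(x_k)-J(x_k+s_k)$.
3. The step is *successful* if $s_k$ exists, $x_k+s_k\in U$, $\mathrm{pred}_k>p\|g_k\|\|s_k\|$ (the angle test), and $\mathrm{ared}_k>c\,\mathrm{pred}_k$. In that case set $x_{k+1}=x_k+s_k$, $\alpha_{k+1}=\theta\alpha_k$ and $A_{k+1}=A_k+\Delta(y_k-A_ks_k,s_k)$.
4. Otherwise set $x_{k+1}=x_k$, $A_{k+1}=A_k$ and $\alpha_{k+1}=\sigma\alpha_k$.

G-LM is the same algorithm with $A_k=0$ for all $k$. The stopping indices are denoted by $N_{\rm PSB}$ and $N_{\rm LM}$.

## 3. THE OBJECTIVE FOR SMALL DAMPING

Assumptions 2.1 hold from now on. The positive constants $K,\kappa$, and those implicit in $O(\cdot)$ and $\asymp$, may change from line to line. They may depend on the model, on $\alpha_0,c,p,\theta,\sigma$ and on a fixed $A_0$. They do not depend on $\gamma,x_0,k,\eta$. Define

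$$W_j(x,x')=\frac{w_j(x)+w_j(x')}2,\qquad u_j(x,x')=\frac{t_j(x)-t_j(x')}{W_j(x,x')},\qquad \Phi(v)=v\arctan v-\tfrac12\log(1+v^2).$$

**Lemma 3.1** (Distance formula)**.** *There is a function $R$, analytic near $(x^*,x^*,0)$, such that for $x,x'$ near $x^*$ and small $\gamma>0$,*

$$\tfrac12\|F(x)-F(x')\|_Y^2=\gamma\sum_{j=1}^mW_j(x,x')\,\Phi\Big(\frac{u_j(x,x')}\gamma\Big)+R(x,x',\gamma). \tag{3.1}$$

*Proof.* Let $L(\omega)=\log|\omega-t-\mathrm ia|-\log|\omega-t'-\mathrm ia'|$ with $a,a'>0$, and put $S=a+a'$. The derivative of $L$ is a difference of conjugate Poisson kernels. Hence the Fourier transform of $L\in L^2(\mathbb R)$ is $-\pi|\xi|^{-1}(e^{-a|\xi|-\mathrm it\xi}-e^{-a'|\xi|-\mathrm it'\xi})$. By Plancherel's theorem,

$$\begin{aligned}\frac1{2\pi}\int_{\mathbb R}L^2\,\mathrm d\omega&=\int_0^\infty e^{-S\xi}\,\frac{1-\cos((t-t')\xi)}{\xi^2}\,\mathrm d\xi+\frac12\int_0^\infty\frac{(e^{-a\xi}-e^{-a'\xi})^2}{\xi^2}\,\mathrm d\xi\\&=S\,\Phi\Big(\frac{t-t'}S\Big)+a\log\frac{2a}S+a'\log\frac{2a'}S .\end{aligned}$$

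Let $L_j$ be this function for the $j$-th line at $x$ and $x'$. Then $S=\gamma W_j$, and the last two terms are analytic in $(x,x',\gamma)$.

Partition $\mathcal W$ into intervals $I_j$ such that $t_j^*$ is interior to $I_j$. On $I_j$ we have $F(x)-F(x')=\nu_jL_j+f_j$, where $f_j$ is jointly analytic, including at $\gamma=0$. Thus

$$\int_{I_j}(F(x)-F(x'))^2=\int_{\mathbb R}L_j^2-\int_{\mathbb R\setminus I_j}L_j^2+\int_{I_j}f_j^2+2\nu_j\int_{I_j}L_jf_j .$$

It remains to show that the last three terms extend analytically to $\gamma=0$. Outside $I_j$, the function $L_j$ extends holomorphically in $(x,x',\gamma)$ with a uniform bound $K/(1+|\omega|)$. This settles the first of them, and the second is clear.

The third consists of integrals $\operatorname{Re}\int_{I_j}\log(\zeta-\omega)f_j(\omega)\,\mathrm d\omega$, with $\zeta$ near $t_j^*$ and $\operatorname{Im}\zeta>0$. Take the branch cut of the logarithm along the negative imaginary axis. Deform the path so that it passes below $t_j^*$ on a fixed small semicircle. The integral is then holomorphic in $\zeta$ in a full neighborhood of $t_j^*$, jointly with the parameters of $f_j$. Substituting $\zeta=t_j+\mathrm i\gamma w_j/2$ and taking real parts completes the proof. □

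Write $e=x-x^*$, $e_k=x_k-x^*$ and $\ell(x)=\gamma+\|e\|$. We call $u_j(x):=u_j(x,x^*)$ the *detuning* of line $j$. With $\psi(\tau)=\tau-\arctan\tau$, set

$$\Gamma(x,x')=F'(x)^*(F(x)-F(x')),$$

$$M(x)=\sum_j\frac{\nabla t_j(x)\nabla t_j(x)^T}{w_j(x)},\qquad G_x(v)=\sum_j\psi\Big(\frac{\langle\nabla t_j(x),v\rangle}{w_j(x)}\Big)\nabla t_j(x).$$

The values of $M$ and $G$ at $(x,\gamma)=(x^*,0)$ are denoted by $M_*$ and $G_*$. By A3, $M_*$ is positive definite.

**Lemma 3.2** (Uniform estimates)**.** *There are an open ball $U$ centered at $x^*$ and $\gamma_0\in(0,\frac12]$ such that, for $0<\gamma\le\gamma_0$ and arguments in $U$, we have $\ell\le1$, $\gamma C\succeq\kappa I$, $M\succeq\kappa I$ and*

$$\Gamma(x,x')=\sum_j\arctan\Big(\frac{u_j(x,x')}\gamma\Big)\nabla t_j(x)+E(x,x'),\qquad E(x,x)=0,\quad\|E'\|\le K, \tag{3.2}$$

$$\gamma C(x)=M(x)+O(\gamma),\qquad J''(x)=\sum_j\frac{\gamma\,\nabla t_j(x)\nabla u_j(x)^T}{\gamma^2+u_j(x)^2}+O(1), \tag{3.3}$$

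$$M(x)v+\Gamma(x,x+\gamma v)=G_x(v)+O(\gamma\|v\|+\gamma\|v\|^2), \tag{3.4}$$

$$\langle\nabla J(x),e\rangle\asymp J(x)\asymp\frac{\|e\|^2}{\ell(x)},\qquad\|\nabla J(x)\|\asymp\frac{\|e\|}{\ell(x)} . \tag{3.5}$$

*Proof.* The $x$-gradient of (3.1) is $\Gamma$. This gives (3.2) with

$$E=\nabla_xR-\frac14\sum_j\gamma\log\Big(1+\frac{u_j^2}{\gamma^2}\Big)\nabla w_j(x).$$

The function $u\mapsto\gamma\log(1+u^2/\gamma^2)$ is 1-Lipschitz and vanishes at zero. Hence the derivative $E'$ with respect to $(x,x')$ is uniformly bounded. Also $E(x,x)=\Gamma(x,x)=0$.

We have $C(x)=-\partial_{x'}\Gamma(x,x)$ and $\nabla J(x)=\Gamma(x,x^*)$, so (3.3) follows by differentiation. Formula (3.4) follows from (3.2) and

$$u_j(x,x+\gamma v)/\gamma=-\langle\nabla t_j(x),v\rangle/w_j(x)+O(\gamma\|v\|^2).$$

Next,

$$u_j(x)=\langle a_j,e\rangle/w_j^*+O(\ell(x)\|e\|), \tag{3.6}$$

so that $\max_j|u_j(x)|\asymp\|e\|$ if $U$ and $\gamma_0$ are small. Moreover, $\langle\nabla t_j(x),e\rangle=W_j(x,x^*)u_j(x)+O(\|e\|^2)$ and $u\arctan(u/\gamma)\ge u^2/(\gamma+|u|)$. Thus (3.2) yields

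$$\langle\nabla J(x),e\rangle\ge\kappa\|e\|^2/\ell(x)-K\|e\|^2 .$$

The last term is absorbed by shrinking $U$ and $\gamma_0$. The bound $\|\nabla J\|\le K\|e\|/\ell$ follows from (3.2) and $|\arctan v|\le\min\{|v|,\pi/2\}$. Integration along $[x^*,x]$ gives the bounds for $J$. Finally, the lower bounds for $M$ and $\gamma C$ follow from $M_*\succ0$ and (3.3). □

In particular, $x^*$ is the only stationary point in $U$, so the slow progress shown below is not caused by spurious minimizers. We record three consequences of (3.5):

$$\ell\asymp\gamma+J,\qquad\|\nabla J\|^2\asymp J/\ell,\qquad J(x')\le J(x)\ \Rightarrow\ \ell(x')\le K\ell(x). \tag{3.7}$$

There is also $\eta_0\in(0,\frac12]$ such that $\|\nabla J(x)\|\ge\eta_0$ whenever $\|e\|\ge\gamma$. For $\eta\le\eta_0$, the algorithm can therefore stop only within distance $\gamma$ of $x^*$. Finally, the definitions give the identity

$$y_k=g_{k+1}-g_k+\Gamma(x_k,x_{k+1}). \tag{3.8}$$

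**Remark 3.3.** Apart from its smoothness, we use only that $R$ is bounded in $C^2(\overline U\times\overline U)$ and converges there as $\gamma\to0$. For fixed $\gamma$, Riemann sums for the left side of (3.1) converge in this norm. All results therefore hold for finite frequency grids with the corresponding weights, provided that the grid is fine enough to make this quadrature error at most $\gamma$.

## 4. LOWER BOUNDS AND THE EXACT SPEED-UP

Set $p_0:=1/(4\sqrt{\operatorname{cond}M_*})$. The value $p=10^{-4}$ used in [10] satisfies $p\le p_0$ whenever $\operatorname{cond}M_*\le6\cdot10^6$. Suppose that $p\le p_0$ and that the matrix $B$ in (1.1) is positive definite with $\operatorname{cond}B<4\operatorname{cond}M_*$. Then the angle test is passed, because

$$\mathrm{pred}_k\ge\tfrac12\langle s_k,Bs_k\rangle\ge\frac{\|Bs_k\|\|s_k\|}{2\sqrt{\operatorname{cond}B}}>p\|g_k\|\|s_k\| . \tag{4.1}$$

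**Theorem 4.1** (Iteration count of G-LM)**.** *Let Assumptions 2.1 hold, $p\le p_0$ and $\eta\le\eta_0$. If $\|e_0\|$ and $\gamma$ are sufficiently small, then all steps of G-LM are successful and*

$$\kappa\Big(\frac{\|e_0\|}\gamma-1\Big)\le N_{\rm LM}\le K\Big(\frac{\|e_0\|}\gamma+\log\frac1\eta\Big).$$

*The same constants apply if $\alpha_0$ is decreased. The lower bound holds for every choice of the parameters $\alpha_k\ge0$.*

*Proof.* Since $\gamma C\succeq\kappa I$ and $\|g_k\|\le K$, every step has length at most $K\gamma$. This gives the lower bound.

Put $\ell_0=\ell(x_0)$. By (3.7), all iterates and trial points satisfy $\ell\le K\ell_0$, so they lie in $U$. Suppose that $\alpha_k\le\alpha_0$. By (3.3), $\gamma(C(x_k)+\alpha_kI)=M_*+O(\ell_0)$, and $\gamma J''\preceq M_*+K\ell_0I$ along the step. With $q_k=\langle s_k,M_*s_k\rangle/\gamma$, Taylor's theorem gives

$$\mathrm{pred}_k=(\tfrac12+O(\ell_0))q_k,\qquad\mathrm{ared}_k\ge(\tfrac12-K\ell_0)q_k .$$

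Together with (4.1) and $c<1$, this shows by induction that every step is successful.

Since $\|s_k\|\ge\kappa\gamma\|g_k\|$, we obtain from (3.7)

$$\mathrm{ared}_k\ge cp\|g_k\|\|s_k\|\ge\kappa\gamma\|g_k\|^2\ge\kappa\min\{\gamma,J(x_k)\}. \tag{4.2}$$

As $J(x_0)\le K\|e_0\|$, the level $J\le\gamma$ is reached within $1+K\|e_0\|/\gamma$ steps. Afterwards $J$ decreases geometrically, and $\|g_k\|^2\le KJ(x_k)/\gamma$ gives the upper bound. □

This argument does not apply to GRSE-PSB, where $A_k$ could cancel $C(x_k)$. We must control $A_k$ over order $1/\gamma$ updates. For the rest of the section, let $n=1$ or $n=m$.

Let $u_j^0$ be the value of $u_j(x_0)$ at $\gamma=0$. We call $x_0$ *detuned* if all $u_j^0$ are nonzero. Near $x^*$ this excludes only $m$ hypersurfaces. For detuned $x_0$, define

$$\varsigma_j=\operatorname{sign}u_j^0,\qquad \bar v=-M_*^{-1}\sum_j\varsigma_ja_j,\qquad g_*=-\frac\pi2M_*\bar v,\qquad b_j=-\frac{\varsigma_j\langle a_j,\bar v\rangle}{w_j^*}.$$

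If $n=m$, the $a_j$ form a basis, and comparing coefficients in $M_*\bar v$ gives $b_j=1$. In this case put $\mu_j=1/m$. If $n=1$, then $\varsigma_ja_j=\operatorname{sign}(e_0)|a_j|$ by (3.6), so $b_j=|a_j\bar v|/w_j^*>0$. In this case put $\mu_j=|a_j|/\sum_i|a_i|$. In both cases $\sum_j\mu_j=\sum_j\mu_jb_j=1$, and substitution gives

$$G_*(\tau\bar v)=\Psi(\tau)M_*\bar v,\qquad G_*'(\tau\bar v)=\Psi'(\tau)M_*,\qquad\Psi(\tau):=\sum_j\mu_j\psi(b_j\tau). \tag{4.3}$$

For $\tau>0$ we have $0<\Psi'(\tau)<1$. Since $\psi$ is convex on $[0,\infty)$, Jensen's inequality gives $\psi(\tau)\le\Psi(\tau)<\tau$. Hence $\Psi(\tau)=\pi/2$ has a unique positive root $\tau_\infty$, which does not depend on $x_0$. By (1.4),

$$\pi/2<\tau_\infty\le\tau_*<\pi,\qquad\text{and }\tau_\infty=\tau_*\text{ if }n=m. \tag{4.4}$$

**Lemma 4.2** (The limiting PSB recursion)**.** *Let $\hat B_0=M_*$ and*

$$\hat B_k\hat v_k=-g_*,\qquad\hat r_k=G_*(\hat v_k)+g_*,\qquad\hat B_{k+1}=\hat B_k+\Delta(\hat r_k,\hat v_k).$$

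*Then $\hat v_k\to\tau_\infty\bar v$, $\hat r_k\to0$, and $\hat B_k$ converges to a matrix $B_\infty$. There is $\underline\beta>\frac13$ such that all $\hat B_k$ have their spectrum in $[\underline\beta\lambda_{\min}(M_*),\lambda_{\max}(M_*)]$. In the operator norm induced by $\|r\|_*:=\|M_*^{-1/2}r\|$,*

$$\|I-G_*'(\tau_\infty\bar v)B_\infty^{-1}\|_*<1. \tag{4.5}$$

*Proof.* Let $P=I-\bar v\bar v^T/\|\bar v\|^2$. We claim that

$$\hat B_k=\beta_kM_*+(1-\beta_k)PM_*P\qquad\text{with }0<\beta_k\le1 .$$

This holds for $k=0$ with $\beta_0=1$. If it holds for $k$, then $\hat v_k=\tau_k\bar v$ with $\tau_k=\pi/(2\beta_k)$. By (4.3), $\hat r_k=(\Psi(\tau_k)/\tau_k-\beta_k)M_*\hat v_k$. Since $\Delta(M_*\hat v_k,\hat v_k)=M_*-PM_*P$, the claim follows for $k+1$ with

$$\beta_{k+1}=f(\beta_k),\qquad f(\beta):=\frac{\Psi(\tau)}\tau\Big|_{\tau=\pi/(2\beta)} .$$

Put $\underline\beta=\frac2\pi\psi(\frac\pi2)$. Then $\underline\beta>\frac13$, because $\pi/2<\sqrt3$. As $\psi(\tau)/\tau$ is increasing for $\tau>0$, the function $f$ maps $[\underline\beta,1]$ into itself. Moreover,

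$$f'(\beta)=-\frac2\pi\sum_j\mu_j\Big(\arctan(b_j\tau)-\frac{b_j\tau}{1+b_j^2\tau^2}\Big)\in(-1,0).$$

So $f$ is a contraction on this compact interval, and $\beta_k\to\beta_\infty=\pi/(2\tau_\infty)$. The convergence statements and the spectral bounds follow.

The norm in (4.5) is the spectral norm of the symmetric matrix $I-\Psi'(\tau_\infty)M_*^{1/2}B_\infty^{-1}M_*^{1/2}$. Since $B_\infty\succeq\beta_\infty M_*$, its eigenvalues lie in $[1-\Psi'(\tau_\infty)/\beta_\infty,\,1)$. By (4.4), $\beta_\infty>\frac12$, so this interval is contained in $(-1,1)$. □

For detuned $x_0$, set $d_j=|u_j^0|/b_j$ and $d=\min_jd_j>0$.

**Theorem 4.3** (Speed of GRSE-PSB)**.** *Let Assumptions 2.1 hold with $n=1$ or $n=m$. Let $p\le p_0$, $\eta\le\eta_0$, and let $A_0$ be independent of $\gamma$ and $x_0$. Put $\tau=\tau_\infty$ for GRSE-PSB and $\tau=\pi/2$ for G-LM.*

*For every $\varepsilon\in(0,1)$ there is $\rho>0$ with the following property. If $x_0$ is detuned, $\|e_0\|\le\rho$, and $\gamma$ is sufficiently small depending on $x_0$ and $\varepsilon$, then every iteration $k\le(1-\varepsilon)d/(\tau\gamma)$ is carried out and is successful, and*

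$$\Big|\frac{\varsigma_ju_j(x_k)}{b_j}-(d_j-k\tau\gamma)\Big|\le\frac{\varepsilon d}2,\qquad j=1,\dots,m. \tag{4.6}$$

*In particular,*

$$N_{\rm PSB}\ge(1-\varepsilon)\frac{d}{\tau_\infty\gamma}\ge(1-\varepsilon)\frac d{\tau_*\gamma}.$$

*Proof.* There are finitely many sign vectors $\varsigma$, so we may fix one. We take $\gamma\le\rho^2$ and consider only indices $k\le(1-\varepsilon)d/(\tau\gamma)$. For these, $(k+1)\gamma\le K\rho$. The constants $K,\kappa$ do not depend on $\varepsilon$ or $\rho$. Define

$$B_k=\gamma(C(x_k)+A_k+\alpha_kI),\qquad v_k=s_k/\gamma=-B_k^{-1}g_k,\qquad r_k=G_{x_k}(v_k)+g_k .$$

Let $\mathcal K$ be the set of symmetric matrices with spectrum in $[\frac13\lambda_{\min}(M_*),\frac54\lambda_{\max}(M_*)]$. We prove by induction that the steps before $k$ are successful, that $B_0,\dots,B_k\in\mathcal K$, and that (4.6) holds up to $k$. This is true for $k=0$, since $B_0=M_*+O(\rho)$ and $u_j(x_0)=u_j^0+O(\gamma)$.

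*Step 1: One iteration.* Assume the induction hypothesis at $k$. All steps so far have length $O(\gamma)$, so $\|e_k\|\le K\rho$ and the trial point lies in $U$. By (4.6), $\varsigma_ju_j(x_k)\ge b_j\varepsilon d/2\ge2\sqrt\gamma$ for small $\gamma$. Thus $\|e_k\|\ge\gamma$, the algorithm does not stop, and $\kappa\le\|v_k\|\le K$.

Along the step we have $|u_j|\ge\sqrt\gamma$, so (3.3) gives $J''=O(1)$ there. Since $\alpha_k\le\alpha_0$,

$$\mathrm{ared}_k=\gamma\langle v_k,B_kv_k\rangle+O(\gamma^2),\qquad\mathrm{pred}_k=\tfrac\gamma2\langle v_k,B_kv_k\rangle+O(\gamma^2).$$

With (4.1), this shows that step $k$ is successful. From (3.2) and $J''=O(1)$ we also get

$$g_k=g_*+O(\rho),\qquad g_{k+1}=g_k+O(\gamma). \tag{4.7}$$

As $\nabla u_j=a_j/w_j^*+O(\rho)$ along the step,

$$\frac{\varsigma_j}{b_j}\big(u_j(x_{k+1})-u_j(x_k)\big)=-\tau\gamma+\gamma\,O(\rho+\|v_k-\tau\bar v\|). \tag{4.8}$$

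For G-LM, $B_k$ and $B_{k+1}$ equal $M_*+O(\rho)$, and $v_k=\frac\pi2\bar v+O(\rho)$. Summing (4.8) gives (4.6) at $k+1$ with error $O(\rho d+\gamma)$. This closes the induction for G-LM. It remains to treat GRSE-PSB.

*Step 2: The update.* By (1.1), (3.8), (3.3), (3.4) and (4.7),

$$y_k-A_ks_k=y_k+g_k+(C(x_k)+\alpha_kI)s_k=r_k+O(\gamma).$$

The matrix $\gamma(C(x_k)+\alpha_kI)$ changes by $O(\gamma)$ in one step. Hence

$$B_{k+1}=B_k+\Delta(r_k,v_k)+O(\gamma). \tag{4.9}$$

In particular, $B_{k+1}v_k=-g_k+r_k+O(\gamma)$. If $B_{k+1}\in\mathcal K$, it follows that $v_{k+1}-v_k=-B_{k+1}^{-1}r_k+O(\gamma)$. Since $G_{x_{k+1}}-G_{x_k}=O(\gamma)$ on bounded sets, we obtain

$$r_{k+1}=(I-\bar G_kB_{k+1}^{-1})r_k+O(\gamma),\qquad\bar G_k:=\int_0^1G_{x_k}'(v_k+t(v_{k+1}-v_k))\,\mathrm dt .$$

Let $\mathcal K_\delta$ be the closed ball of radius $\delta$ about $B_\infty$ in the symmetric matrices. By Lemma 4.2, $\mathcal K_\delta\subset\mathcal K$ for small $\delta$. If $B_k\in\mathcal K_\delta$, then (4.7) gives

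$$v_k=\tau_\infty\bar v+O(\delta+\rho). \tag{4.10}$$

If also $B_{k+1}\in\mathcal K_\delta$, then $\bar G_k=G_*'(\tau_\infty\bar v)+O(\delta+\rho)$. By (4.5), there is a fixed $q<1$ such that, for all sufficiently small $\delta$ and $\rho$,

$$B_k,B_{k+1}\in\mathcal K_\delta\quad\Longrightarrow\quad\|r_{k+1}\|_*\le q\|r_k\|_*+K\gamma. \tag{4.11}$$

*Step 3: Closing the induction.* Choose $\delta$ small compared with $\varepsilon$, and then $\delta'$ small compared with $\delta$. By Lemma 4.2 there is $k_0$ with $\|\hat B_{k_0}-B_\infty\|+\|\hat r_{k_0}\|\le\delta'$.

We have $G_{x_k}=G_*+O(\rho)$ on bounded sets. Thus (4.7) and (4.9) describe an $O(\rho)$ perturbation of the recursion in Lemma 4.2. That recursion is locally Lipschitz, and its matrices lie in the interior of $\mathcal K$. For small $\rho$ and $\gamma$, the induction therefore proceeds up to $k_0$, with

$$\|B_k-\hat B_k\|+\|r_k-\hat r_k\|\le K(k_0)\rho\le\delta' .$$

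Here (4.6) holds because the iterates have moved by only $O(k_0\gamma)$.

For $k\ge k_0$ we add $B_{k_0},\dots,B_k\in\mathcal K_\delta$ to the induction hypothesis. Summing (4.11) gives

$$\sum_{i=k_0}^k\|r_i\|\le K(\delta'+k\gamma)\le K(\delta'+\rho).$$

By (4.9), therefore,

$$\|B_{k+1}-B_\infty\|\le2\delta'+K\sum_{i=k_0}^k(\|r_i\|+\gamma)\le K(\delta'+\rho)\le\delta .$$

Finally, (4.8) and (4.10) give (4.6) at $k+1$ with error at most $K(\delta+\rho)d+K(k_0+1)\gamma$. This is at most $\varepsilon d/2$ for our choice of $\delta,\rho$ and for small $\gamma$. □

We say that detuned starting points tend to $x^*$ in a *balanced* way if $\max_jd_j/\min_jd_j\to1$. For $n=1$ this is automatic by (3.6). For $n=m$ it means that all lines are displaced by asymptotically the same number of line widths.

**Corollary 4.4** (The speed-up constant)**.** *Let the assumptions of Theorem 4.3 hold. For every detuned $x_0$ sufficiently close to $x^*$, the ratio $N_{\rm LM}/N_{\rm PSB}$ stays bounded as $\gamma\to0$. For balanced $x_0\to x^*$,*

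$$\limsup_{x_0\to x^*}\ \limsup_{\gamma\to0}\ \frac{N_{\rm LM}}{N_{\rm PSB}}\le\frac{2\tau_\infty}\pi\le\frac{2\tau_*}\pi=1.78\ldots$$

*Let $N'$ be the first index with $\max_j|u_j(x_k)|/b_j\le d/2$. Then the upper and lower limits of $N'_{\rm LM}/N'_{\rm PSB}$, taken in the same order, both equal $2\tau_\infty/\pi$. For $n=m$ this value is $2\tau_*/\pi$.*

*Proof.* The first statement follows from Theorems 4.1 and 4.3. Now let $\varepsilon<\frac14$ and $\max_jd_j\le(1+\varepsilon/4)d$. At the last index covered by Theorem 4.3, the G-LM iterate satisfies $\|e_k\|\le K\varepsilon d$, by (4.6) and (3.6). Applying Theorem 4.1 from there gives

$$\limsup_{\gamma\to0}\gamma N_{\rm LM}\le(2/\pi+K\varepsilon)d.$$

We divide by the lower bound for $N_{\rm PSB}$ and let $\varepsilon\to0$. Finally, (4.6) gives $|\tau\gamma N'/d-\frac12|\le\varepsilon$ for both methods and small $\gamma$. □

**Remark 4.5.** By [10, Remark 3.1], the modified secant condition omits the term $F'(x_k)^*(F(x_{k+1})-F(x_k)-F'(x_k)s_k)$, which is of second order in $s_k$. Along the iterates above it equals

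$$-\Gamma(x_k,x_{k+1})-C(x_k)s_k=g_k-r_k+O(\gamma).$$

Since $r_k$ becomes small, the steps settle at the length for which the omitted term is asymptotically equal to the gradient.

## 5. THE ROLE OF THE SECANT CONDITION

We now show that the order $1/\gamma$ is not inherent in the problem. Let first $n=1$, with $m$ arbitrary. By A3 and (3.6), we may assume that $U$ and $\gamma_0$ are so small that $|u_j(x)|\ge\kappa|e|$ and $|t_j'(x)|\ge\kappa$ for every $j$. Then

$$|J''(x)|\le\frac K{\ell(x)},\qquad\Big|\frac{J'(x')-J'(x)}{x'-x}\Big|\le\frac K{\ell(x')}\qquad(x\ne x'\text{ in }U). \tag{5.1}$$

The first bound follows from (3.3). It implies the second if $|x'-x|\le\ell(x')/2$, and otherwise the second follows from $|J'|\le K$. Write $\Lambda_k=C(x_k)+A_k$.

**Lemma 5.1** (Successful steps)**.** *Let $n=1$. For every $K_0>0$ there is $K_1\ge1$ such that step $k$ is successful whenever $|\Lambda_k|\le K_0/\lambda$ and $\alpha_k\ge K_1/\lambda$ for some $\lambda\in(0,\ell(x_k)]$.*

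*Proof.* Take $K_1\ge2K_0$, so that $\Lambda_k+\alpha_k=\alpha_k(1+O(1/K_1))>0$. By (3.5), the step points toward $x^*$, and $|s_k|\le2\lambda|g_k|/K_1\le|e_k|/2$ for large $K_1$. Hence the trial point lies in $U$, and $|J''|\le K/\lambda$ along the step. It follows that both $\mathrm{pred}_k$ and $\mathrm{ared}_k$ equal $|g_ks_k|(1+O(1/K_1))$. As $c,p<1$, both tests are passed for large $K_1$. □

Let $N_{\rm std}$ be the stopping index of Algorithm 1 when $y_k$ is replaced by the right side of (1.3).

**Theorem 5.2** (Separation of the secant conditions)**.** *Let Assumptions 2.1 hold with $n=1$. Fix $x_0\in U\setminus\{x^*\}$, $\eta\le\eta_0$, and arbitrary admissible $\alpha_0,c,p,\theta,\sigma$. Let $A_0$ be either a fixed number or $Z(x_0)$.*

*(i) We have*
$$0<\liminf_{\gamma\to0}\gamma N_{\rm PSB}\le\limsup_{\gamma\to0}\gamma N_{\rm PSB}<\infty .$$
*If $A_0=Z(x_0)$, the lower bound requires $\alpha_0$ to lie outside a countable set determined by the model, $x_0$ and $\sigma$.*

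*(ii) For all sufficiently small $\gamma$, $\ N_{\rm std}\le K\log\dfrac1{\gamma\eta}$.*

*Proof.* In one dimension the secant condition determines $A_{k+1}$. By (3.2), $\Gamma$ is $(K/\gamma)$-Lipschitz and vanishes on the diagonal. With (3.3) and (3.8), this gives $|\Lambda_k|\le K/\gamma$ for both variants and all $k$. Lemma 5.1 with $\lambda=\gamma$ then yields $\alpha_k\le K/\gamma$. Hence every successful step satisfies

$$|s_k|\ge\kappa\gamma|g_k|. \tag{5.2}$$

If $S_k$ of the first $k$ steps are successful, then $\alpha_0\theta^{S_k}\sigma^{k-S_k}\le K/\gamma$. Thus

$$k\le K(S_k+\log(1/\gamma)). \tag{5.3}$$

(i) By (5.2), estimate (4.2) holds for every successful step. The argument following (4.2), together with (5.3), gives the upper bound.

For the lower bound, let step $k$ be successful with $|e_{k+1}|\ge\sqrt\gamma$. By (3.7), $|e_k|\ge\gamma$ for small $\gamma$. So $|g_k|\ge\eta_0$, and $v=s_k/\gamma$ satisfies $|v|\ge\kappa$. From (3.3), (3.8) and (5.1),

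$$\gamma\Lambda_{k+1}=M(x_{k+1})+\frac{\Gamma(x_k,x_{k+1})}v+O(\sqrt\gamma).$$

If $|v|\ge\gamma^{-1/2}$, the right side is $M(x_{k+1})+O(\sqrt\gamma)$, because $\Gamma$ is bounded. Otherwise $|s_k|\le\sqrt\gamma$, and by (3.4) the right side is $G_{x_k}(v)/v+O(\sqrt\gamma)$. The function $\psi(\tau)/\tau$ is positive and increasing in $|\tau|>0$, so $|v|\ge\kappa$ implies $G_{x_k}(v)/v\ge\kappa$.

In both cases $\Lambda_{k+1}\ge\kappa/\gamma$. Every trial step from $x_{k+1}$ therefore has length at most $K\gamma$. If $\hat x$ denotes the first accepted point, then

$$N_{\rm PSB}\ge\frac{|\hat x-x^*|-\sqrt\gamma}{K\gamma}.$$

For fixed $A_0$ we have $\hat x=x_0+O(\gamma)$, which proves the claim.

For $A_0=Z(x_0)$ we have $\hat x=x_0-J'(x_0)/(J''(x_0)+\alpha_0\sigma^i)$ with some integer $i=i(\gamma)\ge0$. Since all $u_j^0\ne0$, Lemma 3.1 shows that $J'(x_0)$ and $J''(x_0)$ have finite limits $J_1$ and $J_2$ as $\gamma\to0$. If $\hat x\to x^*$ along a sequence of values $\gamma\to0$, then $\alpha_0\sigma^{i(\gamma)}\to J_1/e_0-J_2$. The set $\{\alpha_0\sigma^i:i\ge0\}$ is closed, so $\alpha_0=\sigma^{-i}(J_1/e_0-J_2)$ for some $i$. For all other $\alpha_0$, the point $\hat x$ stays away from $x^*$.

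(ii) By (5.3), unless the algorithm has stopped, a successful step occurs within $K\log(1/\gamma)$ iterations. From then on $\Lambda_k$ is a difference quotient of $J'$ with endpoint $x_k$, so $|\Lambda_k|\le K_0/\ell(x_k)$ by (5.1). Apply Lemma 5.1 with $\lambda=\ell(x_k)$.

As long as $\alpha_k\ge K_1/\ell(x_k)\ge1$, the steps are successful and $\alpha_k$ decreases geometrically. Hence the algorithm either stops or reaches an index $k_1\le K\log(1/\gamma)$ with $\alpha_{k_1}<K_1/\ell(x_{k_1})$. By induction and (3.7),

$$\alpha_k\le\frac{\sigma K_1}{\min_{k_1\le i\le k}\ell(x_i)}\le\frac K{\ell(x_k)}\qquad(k\ge k_1).$$

Every later successful step therefore satisfies $|s_k|\ge\kappa\ell(x_k)|g_k|$, and

$$\mathrm{ared}_k\ge cp|g_ks_k|\ge\kappa\ell(x_k)g_k^2\ge\kappa J(x_k).$$

So $J$ decreases by a factor independent of $\gamma$. Since $g_k^2\le KJ(x_k)/\gamma$, at most $K\log(1/(\gamma\eta))$ successful steps occur. Now (5.3) completes the proof. □

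**Remark 5.3.** Part (i) holds for every update formula satisfying (1.2), since all of them coincide for $n=1$. Sizing $A_k$ before the update has no effect for the same reason. The proof also allows $A_{k+1}$ to be multiplied by any factor in $[0,1]$, because the bounds on $\Lambda_{k+1}$ are preserved under convex combinations with $C(x_{k+1})$. Thus switching between the Gauss-Newton model and the corrected model within Algorithm 1 does not remove the lower bound.

A logarithmic count is also attainable for $n=m$, by a different method that uses the value of $\gamma$.

**Proposition 5.4** (Long Gauss-Newton steps)**.** *Let Assumptions 2.1 hold with $n=m$, and let $p\le p_0$ and $\eta\le\eta_0$. Let $\lambda_0>0$ be sufficiently small, independently of $\gamma$, and suppose that $\gamma\le\lambda_0$ and $\max_j|u_j(x_0)|\le2\lambda_0$. Set $\lambda_k=(4/5)^k\lambda_0$ and*

$$x_{k+1}=x_k-\frac{\lambda_k}\gamma\,C(x_k)^{-1}g_k$$

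*as long as $\lambda_k\ge\gamma$. Then continue with G-LM. This method stops after at most $K\log(1/(\gamma\eta))$ iterations.*

*Proof.* We show that $\max_j|u_j(x_k)|\le2\lambda_k$ during the first phase. Assume this for $k$, so that $\ell(x_k)=O(\lambda_k)$. Let $T$ be the invertible matrix with rows $\nabla t_j(x_k)^T$, and let $V=\operatorname{diag}(w_j(x_k))$. Then $M(x_k)=T^TV^{-1}T$. By (3.2) and (3.3), the step equals

$$-\lambda_kT^{-1}V\big(\arctan(u_j(x_k)/\gamma)\big)_j+O(\lambda_k^2).$$

Along the step, the Jacobian of $(u_j)_j$ is $V^{-1}T+O(\lambda_k)$. Hence

$$u_j(x_{k+1})=u_j(x_k)-\lambda_k\arctan(u_j(x_k)/\gamma)+O(\lambda_k^2).$$

For $0\le u\le2\lambda$ and $\gamma\le\lambda$ we have $-\frac\pi2\lambda\le u-\lambda\arctan(u/\gamma)\le\lambda\psi(2)<\lambda$. By symmetry,

$$|u_j(x_{k+1})|\le\tfrac\pi2\lambda_k+K\lambda_k^2\le\tfrac85\lambda_k=2\lambda_{k+1}$$

if $\lambda_0$ is small. The first phase thus ends after $O(\log(1/\gamma))$ steps with $\|e_k\|=O(\gamma)$, and Theorem 4.1 applies. □

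## 6. CONCLUSION

For logarithmic fitting of sharp resonances, the second-order term nearly cancels the Gauss-Newton matrix, but the modified secant condition recovers only part of this cancellation. With one parameter, or with as many lines as parameters, and under the assumptions of Theorem 4.3, GRSE-PSB moves each line by a bounded number of line widths per iteration. Its limiting speed-up over G-LM from balanced starting points is at most $1.78\ldots$. With one parameter, changing only the secant vector reduces the iteration count from $\Theta(1/\gamma)$ to $O(\log(1/\gamma))$.

We have not treated noisy data, GRSE-PSB for $1<n<m$, or the initialization $A_0=Z(x_0)$ for $n>1$. It also remains open whether the standard secant condition gives a logarithmic count for several parameters.
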